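\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newcommand{\ep}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\calN}{\mathcal N}
\newcommand{\calT}{\mathcal T}
\newcommand{\calH}{\mathcal H}
\newcommand{\calL}{\mathcal L}
\newcommand{\ck}{{\check\kappa}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\begin{document}

\title{A Short Proof of the Error Bounds for\\ Functional Adaptive Huber Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huber's loss with a diverging robustness parameter makes it possible to estimate a functional linear model when the noise has only a $(1+\kappa)$-th moment. Peng, Liu and Lian gave a rate in probability and a bound with exponential tail for the Tikhonov-regularized estimator. We give a short proof of both. A scalar inequality bounds each term of the first-order condition from below by a positively homogeneous function of the estimation error, minus a constant. All the randomness is then carried by one empirical process, which is dominated by the norm of one Rademacher sum. The proof needs no localization, no concentration of covariance operators and no truncation of the predictor. It also removes a factor $\log n$ and works under weaker assumptions.
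\end{abstract}

\section{Introduction}
Functional linear regression (FLR) relates a scalar response to a random curve through an unknown slope function. For least-squares methods and noise with finite variance, the optimal rates are well understood \citep{hall07,caiyuan12}. For heavier tails one can use Huber's loss and let its robustness parameter $\gamma$ grow with the sample size, so that the target is still the conditional mean. This was analyzed for parametric models by \cite{sun20}, and for FLR by \cite{peng24}, whose Theorem 1 attains the least-squares rate once the noise has two moments.

The purpose of this paper is to prove that theorem more simply. Let $\psi$ be the derivative of Huber's loss and let $a>0$. Our starting point is the inequality
\[
\psi(t-\ep)\,t\ \ge\ \max_{|u|\le a}\psi(u-\ep)\,t-\frac{a^2}{4}.
\]
The left side is what an observation with noise $\ep$ and prediction error $t$ contributes to the first-order condition. The maximum on the right has three useful properties. It is positively homogeneous in $t$, so a bound on the unit ball extends to the whole space. Its mean is at least $a|t|/2$ for suitable $a$, which accounts for the curvature and the bias of the loss together. Its Lipschitz constant is $\min\{a+|\ep|,\gamma\}$, whose mean square is typically far below $\gamma^2$.

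The argument relates to earlier work as follows.
\begin{itemize}
\item (Works on Huber FLR) \cite{peng24} argue by contradiction at a point between the estimator and the truth. They bound the curvature by a truncated sample covariance operator and remove the truncation by symmetrization and contraction. They then prove two concentration lemmas, one for the covariance operator and one for the score, each with a further truncation and a Hilbert-space Bernstein inequality. We keep their error norm and use the source condition as they do. The localization and both concentration lemmas are replaced by the inequality above and Lemma \ref{lem:D}. They attribute the slower rate of \cite{tong23} to using contraction with the Lipschitz constant $\gamma$; the random constant above avoids this loss.

\item (Later works) \cite{wu26} extend the analysis of \cite{peng24} to transfer learning, again through bounds on the score and a comparison of covariance operators. \cite{kalogridis26} treats kernel M-estimators by linearization, symmetrization and contraction, for a fixed loss whose score has mean zero. We know of no shorter proof of the theorem considered here.

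\item (Works behind the proof) Evaluating a monotone score at distance $a$ on either side of the truth is the classical way to analyze a location M-estimator \citep{huber64,catoni12}. See \cite{brownlees15} for a uniform version and \cite{mathieu22} for multivariate location. Our scalar inequality carries this idea to regression. Applying contraction to a Lipschitz minorant is familiar from the small-ball method \citep{mendelson15,mendelson18}, where the curvature and the noise are handled by two separate processes. The use of $\cosh$ for sums in a Hilbert space is from \cite{pinelis86}.
\end{itemize}

Section \ref{sec:huber} states and proves the theorem. The only results it quotes are the textbook symmetrization and contraction inequalities. Section \ref{sec:rkhs} records the version for a reproducing kernel Hilbert space (RKHS), and Section \ref{sec:con} concludes.

\textit{Notations}. Let $\calT=[0,1]$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\calT)$. For a function $g$ of one observation, $P_ng$ is its sample mean and $Pg$ is its integral against the law of one observation. The signs $\sigma_1,\ldots,\sigma_n$ are i.i.d., uniform on $\{-1,1\}$ and independent of the data. We write $x_+=\max\{x,0\}$. The letter $C$ stands for constants that do not depend on $n,\lambda,\gamma,\delta$ and may change between occurrences.

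\section{Error bounds for FLR with adaptive Huber's loss}\label{sec:huber}
We observe $n$ i.i.d. copies $(X_i,y_i)$ of a pair satisfying
\[
y=\langle X,f_0\rangle+\ep,
\]
where $X$ is a centered random element of $L^2(\calT)$. For $\lambda,\gamma>0$, which may depend on $n$, the estimator is
\[
\wh f=\argmin_{f\in L^2(\calT)}\frac1n\sum_{i=1}^nH_\gamma(y_i-\langle X_i,f\rangle)+\lambda\|f\|^2,
\]
where $H_\gamma(x)=x^2/2$ for $|x|\le\gamma$ and $H_\gamma(x)=\gamma|x|-\gamma^2/2$ otherwise. The objective is continuous and strongly convex, so $\wh f$ exists and is unique. The derivative
\[
\psi(x)=H_\gamma'(x)=\max\{-\gamma,\min\{x,\gamma\}\}
\]
is odd, nondecreasing and $1$-Lipschitz.

Let $\Gamma=E[X\otimes X]$ have eigenvalues $s_1\ge s_2\ge\cdots$ and orthonormal eigenfunctions $e_j$. Put $\xi_j=\langle X,e_j\rangle$ and
\[
\calN(\lambda)=\sum_j\frac{s_j}{s_j+\lambda},\qquad \|h\|_\lambda=\|(\Gamma+\lambda)^{1/2}h\|.
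\]
Since $\|h\|_\lambda^2=E\langle X,h\rangle^2+\lambda\|h\|^2$, this norm controls both the prediction error and the $L^2$ error. The assumptions are those of \cite{peng24}, with names given to some constants.
\begin{itemize}
\item[(A)] $E\|X\|^4<\infty$, all $s_j$ are positive, $\{e_j\}$ is a basis, and $(E\langle X,h\rangle^4)^{1/4}\le K_1(E\langle X,h\rangle^2)^{1/2}$ for every $h\in L^2(\calT)$, where $K_1\ge1$.
\item[(B)] $f_0=\Gamma^rg_0$, where $r\ge0$ and $g_0\in L^2(\calT)$.
\item[(C)] $\calN(\lambda)\le C\lambda^{-\beta}$, where $\beta\in(0,1]$.
\item[(D)] $E[\ep|X]=0$ and $E[|\ep|^{1+\kappa}|X]\le v_\kappa$, where $\kappa,v_\kappa>0$.
\end{itemize}
The exponential tail uses one more condition.
\begin{itemize}
\item[(E)] The $\xi_j$ are independent and sub-Gaussian: $E\exp\{\xi_j^2/(K_2^2s_j)\}\le2$ for all $j$.
\end{itemize}
Set $\ck=\min\{\kappa,1\}$ and $\check r=\min\{r,1/2\}$.

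\begin{rmk}
When $\kappa>1$, $v_\ck=v_1$ denotes a bound on $E[\ep^2|X]$, for example $v_\kappa^{2/(1+\kappa)}$. In \cite{peng24}, sub-Gaussianity is written as $E\exp\{t\xi_j^2/s_j\}\le e^{Ct^2}$. By Jensen's inequality, this bound at any one $t>0$ implies the standard form used in (E).
\end{rmk}

\begin{thm}\label{thm:main}
Let
\[
\omega_n=\sqrt{v_\ck\gamma^{1-\ck}\frac{\calN(\lambda)}{n}}+\lambda^{\check r+1/2}+v_\ck\gamma^{-\ck}.
\]
Assume (A)--(D), $\gamma\ge2(4v_\ck)^{1/(1+\ck)}$, $\frac{\calN(\lambda)}{n\lambda}=o(1)$, and $\gamma\ge C_1\omega_n$ for a large enough constant $C_1$.
\begin{itemize}
\item[(i)] We have $\|\wh f-f_0\|_\lambda=O_p(\omega_n)$.
\item[(ii)] Let $\delta\in(0,1)$, possibly depending on $n$. Assume also (E), $\frac{\calN(\lambda)}{n\lambda}\log^2(n/\delta)=o(1)$, and $C_1\omega_n\log(n/\delta)\le\gamma\le C_2n^{1/(1+\kappa)}$ for some constant $C_2$. Then for all large $n$, with probability at least $1-\delta$,
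\[
\|\wh f-f_0\|_\lambda\le C\omega_n\log(2/\delta)\le C\omega_n\log(n/\delta).
\]
\end{itemize}
\end{thm}

\begin{rmk}
Apart from the sharper factor $\log(2/\delta)$, this is Theorem 1 of \cite{peng24}. With $R=2s_1^{r-\check r}\|g_0\|$, one can take $C_1=8+24K_1^2R$. The constant in (ii) depends only on $K_1$, $K_2$, $R$ and an upper bound for $C_2^{1+\ck}/v_\ck$. The finite-sample bound behind both parts is \eqref{eq:final}.
\end{rmk}

\begin{rmk}\label{rmk:weaker}
The proof does not use (C), the condition $\gamma\ge2(4v_\ck)^{1/(1+\ck)}$, or the independence in (E). Fourth moments enter only through \eqref{eq:L1}. The two $o(1)$ conditions can be weakened to $\calN(\lambda)/n=o(1)$ and $\calN(\lambda)\log(2/\delta)/n=o(1)$, respectively. This matters when $r=0$, $\kappa=1$ and $\calN(\lambda)\asymp\lambda^{-\beta}$, because the optimal choice $\lambda\asymp n^{-1/(1+\beta)}$ then has $\calN(\lambda)/(n\lambda)\asymp1$.
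\end{rmk}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}
Write
\[
\calN=\calN(\lambda),\qquad b=v_\ck\gamma^{-\ck},\qquad \tau=\sqrt{b\gamma},\qquad c=\frac1{6K_1^2},\qquad R=2s_1^{r-\check r}\|g_0\|,
\]
so that $\omega_n=\tau\sqrt{\calN/n}+\lambda^{\check r+1/2}+b$. For a number $a>0$, to be chosen in Step 4, define
\[
\phi(\ep,t)=\max_{|u|\le a}\psi(u-\ep)\,t=\psi(a-\ep\sgn t)\,|t|,
\]
and
\[
\phi_h=\phi(\ep,\langle X,h\rangle),\qquad D=\sup_{\|h\|_\lambda\le1}|(P_n-P)\phi_h|.
\]

\noindent\textbf{Step 1.} We show that for all real $\ep$ and $t$,
\begin{equation}\label{eq:scalar}
\psi(t-\ep)\,t\ge\phi(\ep,t)-a^2/4.
\end{equation}
Let $|u|\le a$. As $\psi$ is nondecreasing and $1$-Lipschitz, $\psi(u-\ep)-\psi(t-\ep)=\theta(u-t)$ for some $\theta\in[0,1]$. Multiply by $t$ and use $(u-t)t\le u^2/4\le a^2/4$.

\medskip
\noindent\textbf{Step 2.} We show that if $2b\le a\le\gamma/2$, then for every $h\in L^2(\calT)$,
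\begin{equation}\label{eq:mean}
P\phi_h\ge3ca\|\Gamma^{1/2}h\|.
\end{equation}
From $\psi(x)\ge x-(x-\gamma)_+$ and $a\le\gamma/2$ we get $\psi(a\pm\ep)\ge a\pm\ep-(|\ep|-\gamma/2)_+$. Moreover,
\[
(|\ep|-\gamma/2)_+\le|\ep|\min\{1,|\ep|/\gamma\}\le|\ep|^{1+\ck}\gamma^{-\ck}.
\]
Thus (D) gives $E[\psi(a\pm\ep)|X]\ge a-b\ge a/2$, and so $P\phi_h\ge\frac a2E|\langle X,h\rangle|$. H\"older's inequality $Et^2\le(E|t|)^{2/3}(Et^4)^{1/3}$ with $t=\langle X,h\rangle$, together with (A), gives
\begin{equation}\label{eq:L1}
E|\langle X,h\rangle|\ge K_1^{-2}\|\Gamma^{1/2}h\|,
\end{equation}
and \eqref{eq:mean} follows.

\medskip
\noindent\textbf{Step 3.} We show that if $2b\le a\le\gamma/2$, then for every sample,
\begin{equation}\label{eq:det}
\big(3ca-D-R\lambda^{\check r+1/2}\big)\,\|\wh f-f_0\|_\lambda\le a^2.
\end{equation}
Put $h=\wh f-f_0$. The gradient of the objective vanishes at $\wh f$. Taking its inner product with $h$,
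\begin{equation}\label{eq:foc}
P_n\big[\psi(\langle X,h\rangle-\ep)\langle X,h\rangle\big]+2\lambda\|h\|^2=-2\lambda\langle f_0,h\rangle\le R\lambda^{\check r+1/2}\|h\|_\lambda.
\end{equation}
The inequality holds because $|\langle f_0,h\rangle|\le\|(\Gamma+\lambda)^{-1/2}\Gamma^rg_0\|\,\|h\|_\lambda$ and $s_j^r(s_j+\lambda)^{-1/2}\le s_1^{r-\check r}\lambda^{\check r-1/2}$.

Since $\phi$ is positively homogeneous in $t$, we have $P_n\phi_h\ge P\phi_h-D\|h\|_\lambda$. By \eqref{eq:scalar} and \eqref{eq:mean}, the first term in \eqref{eq:foc} is therefore at least
\[
3ca\|\Gamma^{1/2}h\|-D\|h\|_\lambda-a^2/4.
\]
The second term satisfies $2\lambda\|h\|^2\ge a\sqrt\lambda\|h\|-a^2/8$. As $3c\le1$ and $\|\Gamma^{1/2}h\|+\sqrt\lambda\|h\|\ge\|h\|_\lambda$, we obtain \eqref{eq:det}.

\medskip
\noindent\textbf{Step 4.} We choose $a$. In case (i), fix any $\delta\in(0,1)$. Let $\ell=\log(2/\delta)$. By Lemma \ref{lem:D} below, $D\le\rho(a+T)$ with probability at least $1-\delta$, where
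\begin{align*}
\rho&=4\sqrt{\calN/(n\delta)},& T&=\tau&&\text{in case (i)},\\
\rho&=8K_2\sqrt{\calN\ell/n},& T&=\tau+\gamma\sqrt{\ell/n}&&\text{in case (ii)}.
\end{align*}
Neither $\rho$ nor $T$ depends on $a$, so we may take
\[
a=2b+\big(R\lambda^{\check r+1/2}+2\rho T\big)/c.
\]
Then $R\lambda^{\check r+1/2}\le ca$, and $\rho(a+T)\le ca$ if $\rho\le c/2$. Hence \eqref{eq:det} yields
\begin{equation}\label{eq:final}
P\big(\|\wh f-f_0\|_\lambda\le a/c\big)\ge1-\delta\qquad\text{whenever }\rho\le c/2\text{ and }a\le\gamma/2.
\end{equation}

With $C_1\ge8+4R/c$, the assumption $\gamma\ge C_1\omega_n$ gives $a\le\gamma/4+2\rho T/c$. Both conditions in \eqref{eq:final} thus hold for large $n$, provided that $\rho=o(1)$ and $T=O(\gamma)$. Since $\calN\le\tr(\Gamma)/\lambda$, we have $(\calN/n)^2\le\tr(\Gamma)\calN/(n\lambda)$. So $\calN/n\to0$ in case (i) and $\calN\ell/n\to0$ in case (ii), that is, $\rho=o(1)$.

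In case (i), $T=\sqrt{b\gamma}\le\gamma$ because $b\le\omega_n\le\gamma$. Also $\rho T\le4\omega_n/\sqrt\delta$, so $a\le C\omega_n/\sqrt\delta$. This proves (i).

In case (ii), the upper bound on $\gamma$ gives $\gamma^2/n=\tau^2\gamma^{1+\ck}/(nv_\ck)\le C\tau^2$, so $T\le C\tau\sqrt\ell$. This is $O(\gamma)$ because $\tau^2\ell\le\gamma\omega_n\ell\le\gamma^2$. Also $\rho T\le C\omega_n\ell$, so $a\le C\omega_n\ell$. This proves (ii).
\hfill$\Box$

\begin{lem}\label{lem:D}
Fix $a>0$ and $\delta\in(0,1)$, and let $\ell=\log(2/\delta)$. Under (A) and (D), with probability at least $1-\delta$,
\begin{equation}\label{eq:D1}
D\le4\sqrt{\frac{\calN}{n\delta}}\,(a+\tau).
\end{equation}
If (E) holds as well, then with probability at least $1-\delta$,
\begin{equation}\label{eq:D2}
D\le8K_2\sqrt{\frac{\calN\ell}{n}}\Big(a+\tau+\gamma\sqrt{\frac\ell n}\Big).
\end{equation}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:D}.}
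We use two standard inequalities, valid for every convex increasing $\Phi:[0,\infty)\to[0,\infty)$. Symmetrization \citep[Lemma 2.3.1]{vw96} states that, for a countable class of integrable functions $g$,
\[
E\Phi\Big(\sup_g|(P_n-P)g|\Big)\le E\Phi\Big(\frac2n\sup_g\Big|\sum_i\sigma_ig(X_i,\ep_i)\Big|\Big).
\]
Contraction \citep[Theorem 4.12]{lt91} states that, for a bounded set $V\subset\mathbb R^n$ and $1$-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$,
\[
E\Phi\Big(\frac12\sup_{t\in V}\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|\Big)\le E\Phi\Big(\sup_{t\in V}\Big|\sum_i\sigma_it_i\Big|\Big).
\]
By continuity, the supremum defining $D$ may be taken over a countable set.

The function $\phi(\ep,\cdot)$ is a maximum of linear functions, so it is Lipschitz with constant $w=\min\{a+|\ep|,\gamma\}$, which bounds all their slopes. Since $w\le a+\min\{|\ep|,\gamma\}$ and $\min\{|\ep|,\gamma\}^2\le|\ep|^{1+\ck}\gamma^{1-\ck}$,
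\begin{equation}\label{eq:w}
0<w\le\gamma,\qquad E[w^2|X]\le(a+\tau)^2.
\end{equation}
Let $Z=(\Gamma+\lambda)^{-1/2}X$, so that $E\|Z\|^2=\calN$, and let $S=\sum_i\sigma_iw_iZ_i$. Symmetrize, and then apply contraction conditionally on the data, with $\varphi_i(t)=\phi(\ep_i,t/w_i)$ and $V=\{(w_i\langle X_i,h\rangle)_{i\le n}:\|h\|_\lambda\le1\}$. Since $\sup_{t\in V}|\sum_i\sigma_it_i|=\|S\|$, we get
\begin{equation}\label{eq:comp}
E\Phi(D)\le E\Phi(4\|S\|/n).
\end{equation}

By \eqref{eq:w}, $E\|S\|^2=nE[w^2\|Z\|^2]\le n(a+\tau)^2\calN$. Taking $\Phi(x)=x^2$ in \eqref{eq:comp} and using Markov's inequality proves \eqref{eq:D1}.

Now assume (E) and put $U=\|Z\|/(K_2\sqrt{\calN})$. Then $U^2$ is a convex combination of the variables $\xi_j^2/(K_2^2s_j)$, with weights $s_j/((s_j+\lambda)\calN)$. Jensen's inequality gives $E\cosh U\le Ee^{U^2}\le2$.

Let $B=\gamma+(a+\tau)\sqrt{n/\ell}$. By \eqref{eq:w}, $w/B\le1$ and $E[(w/B)^2|X]\le\ell/n$. The power series of $\cosh$ shows that $\cosh(\theta x)\le1+\theta^2(\cosh x-1)$ for $\theta\in[0,1]$, so $E\cosh(wU/B)\le1+\ell/n$. By \eqref{eq:comp}, Lemma \ref{lem:cosh} and the independence of the observations,
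\[
E\cosh\frac{nD}{4BK_2\sqrt{\calN}}\le E\cosh\frac{\|S\|}{BK_2\sqrt{\calN}}\le\Big(E\cosh\frac{wU}{B}\Big)^n\le e^\ell.
\]
Markov's inequality gives $P(D>8BK_2\sqrt{\calN}\,\ell/n)\le e^\ell/\cosh(2\ell)\le2e^{-\ell}=\delta$, which is \eqref{eq:D2}.
\hfill$\Box$

\medskip
The last lemma is a classical comparison, proved here for completeness.
\begin{lem}\label{lem:cosh}
For fixed $z_1,\ldots,z_n\in L^2(\calT)$, we have $E\cosh\|\sum_i\sigma_iz_i\|\le\prod_i\cosh\|z_i\|$.
\end{lem}
\noindent\textbf{Proof of Lemma \ref{lem:cosh}.}
Expand $\|\sum_i\sigma_iz_i\|^{2k}=(\sum_{i,j}\sigma_i\sigma_j\langle z_i,z_j\rangle)^k$. Every product of signs has mean $0$ or $1$, and $|\langle z_i,z_j\rangle|\le\|z_i\|\|z_j\|$. Hence $E\|\sum_i\sigma_iz_i\|^{2k}\le E(\sum_i\sigma_i\|z_i\|)^{2k}$. Divide by $(2k)!$, sum over $k\ge0$, and use $E\cosh(\sum_i\sigma_i\|z_i\|)=\prod_i\cosh\|z_i\|$.
\hfill$\Box$

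\section{The estimator in an RKHS}\label{sec:rkhs}
The RKHS version follows by the change of variables used in \cite{caiyuan12} and \cite{peng24}. Let $\calH$ be an RKHS containing $f_0$, with a positive-definite kernel integral operator $\calL$ such that $\calL^{1/2}$ is an isometry from $L^2(\calT)$ onto $\calH$. Let $\wh f$ minimize the empirical Huber loss plus $\lambda\|f\|_\calH^2$ over $\calH$, and write $\wh f=\calL^{1/2}\wh q$ and $f_0=\calL^{1/2}q_0$. Then $\wh q$ is the estimator of Section \ref{sec:huber} for the predictor $\calL^{1/2}X$ and the slope $q_0$, and
\[
\|(\calL^{1/2}\Gamma\calL^{1/2}+\lambda)^{1/2}(\wh q-q_0)\|^2=\|\Gamma^{1/2}(\wh f-f_0)\|^2+\lambda\|\wh f-f_0\|_\calH^2.
\]
When its assumptions hold for the transformed model, Theorem \ref{thm:main} therefore bounds both the prediction error and the RKHS error of $\wh f$.

\section{Conclusion}\label{sec:con}
Both error bounds for functional adaptive Huber regression follow from the deterministic inequality \eqref{eq:det} and the comparison \eqref{eq:comp}. The choice $\Phi(x)=x^2$ gives the rate in probability, and a hyperbolic cosine gives the exponential tail. The sample covariance operator never appears, which is why the proof needs $\calN(\lambda)$ to be small only relative to $n$, rather than to $n\lambda$.

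\end{document}
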